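# The Guaranteed Speed-Up from a Reference Point in Branch and Bound for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference-point-based branch and bound algorithm of Wu and Yang discards boxes that cannot meet a region of interest of width $\sigma$. In this paper we determine how much work this saves. Among all Lipschitz problems with a given Pareto front, the worst-case asymptotic speed-up of the best reference point is exactly the fractional size of a smallest $\sigma$-approximation of that front. If such an approximation has $K$ points, the speed-up is $K$ for two objectives and of order $K$ for three. For $m\ge4$ objectives its smallest possible order is $K/(m\log K)$. For $\sigma=0$, the guaranteed reduction of the complexity exponent is exactly a one-sided analogue of the Hausdorff dimension of the front. No deterministic method based on function values improves this exponent, or improves the speed-up by more than a factor depending on the number of variables. Finally, the results are evaluated for several fronts.

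**Keywords** Multiobjective optimization · Branch and bound algorithm · Reference point · Approximate Pareto set · Hausdorff dimension

**Mathematics Subject Classification** 90C26 · 90C29 · 90C60

## 1 Introduction

A multiobjective optimization problem usually has many Pareto solutions, and the choice among them rests with a decision maker. One may approximate the entire Pareto front and consult the decision maker afterwards. One may also ask for preferences first, for instance as a reference point [17], and approximate only a part of the front.

Branch and bound algorithms for the first task include those of Fernández and Tóth [6], Niebling and Eichfelder [14], and Eichfelder et al. [5]. The task is expensive: Žilinskas [20] shows that a worst-case optimal method for Lipschitz objectives amounts to covering the domain by small balls. Wu and Yang [18] therefore take the second route. Their algorithm also discards a box when its achievement scalarizing value is provably more than $\sigma$ above the optimum. Their bound on the number of iterations involves neither the reference point nor $\sigma$, so it does not measure the saving that motivates the method.

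Several results bear on this saving. Bachoc et al. [1] express the cost of certified minimization of one Lipschitz function by an integral, up to a logarithmic factor that Zhao [19] has removed. This describes each scalarization separately, but not how the costs of different reference points constrain one another. Büsing et al. [3] relate reference point solutions to approximate Pareto sets at the level of polynomial-time approximability. Lu et al. [11] prove that a reference point accelerates NSGA-II on two pseudo-Boolean benchmarks and slows it down on a third. We know of no general bound on the speed-up for Lipschitz problems.

In this paper, we ask: *what saving is guaranteed by the shape of the Pareto front alone?* The answer has three parts.

- On every problem, the reference points that save less than a factor $S$ in a given iteration can all be served by one short list of solutions. Its length depends only on $S$ and $m$ (Theorem 1).
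- For fixed $\sigma$, the guaranteed speed-up within any set of reference points is exactly a fractional covering number (Theorems 3 and 4).
- For $\sigma=0$, the guaranteed reduction of the exponent is exactly a dimension (Theorem 5). It is $m-1$ for the DTLZ2 front, but can be zero for a continuous strictly decreasing curve.

Exactness comes from a realization theorem: every distribution of the work over every front occurs for some Lipschitz problem (Theorem 2).

Smallest approximate Pareto sets were studied by Vassilvitskii and Yannakakis [16]. Their connection with geometric covering and VC dimension is due to Koltun and Papadimitriou [9] and Diakonikolas and Yannakakis [4], and the upper bounds in Theorem 4 are in substance theirs. The lower bound there rests on a theorem of Pach and Tardos [15]. The idea of composing a Hölder map with a Peano curve to obtain a Lipschitz map is taken from Keleti et al. [8].

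Section 2 fixes the notation, and Section 3 describes the algorithm. The complexity results are proved in Section 4. Section 5 contains examples.

## 2 Basics of multiobjective optimization

We consider the problem
$$\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad \Omega=[0,1]^n,\quad m\ge2,$$
where $f_i$ is Lipschitz in the Euclidean norm with a known constant $L_i>0$. Put $L=(L_1,\dots,L_m)^T$ and $e=(1,\dots,1)^T$. For vectors, $\leqq$ and $<$ are componentwise, and $z\le y$ means $z\leqq y$ and $z\ne y$.

An *upper image* is a set $U=Y+\mathbb R^m_+$ with $Y$ nonempty and compact. Its *front* $P\subseteq Y$ is the set of its minimal points. Since $U=P+\mathbb R^m_+$, prescribing $U$ is the same as prescribing $P$. The upper image of a problem is given by $Y=F(\Omega)$.

Fix a weight $w>0$ and an augmentation coefficient $\rho\ge0$. The achievement scalarizing function used in [18] is
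$$s(z,r)=\max_i\frac{z_i-r_i}{w_i}+\rho\sum_i\frac{z_i-r_i}{w_i}=\max_i\,(A(z-r))_i,$$
where $A=(I+\rho ee^T)\operatorname{diag}(w)^{-1}$ is invertible and nonnegative. Put $d=w/(1+m\rho)$, so that $Ad=e$. Then $s$ is nondecreasing in $z$, and $s(z+td,r)=s(z,r)+t$.

For $r\in\mathbb R^m$ and $\sigma\ge0$, let $v(r)=\min_{z\in U}s(z,r)$ and
$$R(r,\sigma)=\{z\in U:s(z,r)\le v(r)+\sigma\}=\{z\in U:Az\leqq Ar+(v(r)+\sigma)e\}.\tag{2.1}$$
The *region of interest* is $P\cap R(r,\sigma)$. The set $R(r,\sigma)$ is closed, and contains every point of $U$ below one of its points. The minimum $v(r)$ is attained at some $y\in P$, and then
$$R(r,\sigma)\supseteq\{z\in U:Az\leqq Ay+\sigma e\}.\tag{2.2}$$

**Definition 1.** Let $E\subseteq\mathbb R^m$ be a nonempty set of reference points. A *$\sigma$-menu* for $E$ is a subset of $U$ that meets $R(r,\sigma)$ for every $r\in E$. Its least size is denoted by $K(E,\sigma)$. The *fractional size* $\kappa(E,\sigma)$ is defined by
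$$\frac1{\kappa(E,\sigma)}=\sup_\mu\ \inf_{r\in E}\mu(R(r,\sigma)),\tag{2.3}$$
where $\mu$ ranges over the Borel probability measures on $U$.

A menu may always be taken in $P$. The uniform measure on a smallest menu shows that $\kappa\le K$, and $K$ is finite for $\sigma>0$ because $Y$ is compact. For $\rho=0$ and $E=\mathbb R^m$, (2.2) shows that menus are the usual additive approximate Pareto sets: for each $y\in P$ they contain a point $z\leqq y+\sigma w$.

We also use the Lipschitz maps
$$\tau(z)=\min\{t:z+td\in U\}=\min_{y\in Y}\max_i\frac{y_i-z_i}{d_i},\qquad \pi(z)=z+\tau(z)d.$$
We have $\tau(z+td)=\tau(z)-t$, $U=\{\tau\le0\}$ and $\partial U=\{\tau=0\}$. Thus $\pi$ projects onto $\partial U$ along $d$.

**Lemma 1.** *The supremum in (2.3) is attained by a measure with compact support in $\partial U$.*

*Proof.* Let $\bar z$ be an upper bound for $Y$. The continuous map $z\mapsto\pi(\min(z,\bar z))$, with the minimum taken componentwise, sends $U$ into a compact subset of $\partial U$ and each $R(r,\sigma)$ into itself. So it suffices to consider measures on that compact set. They form a weakly compact set, on which the infimum in (2.3) is upper semicontinuous. ∎

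We need two known results on $\varepsilon$-nets.

**Proposition 1** [2,7,12,15]. *There is an absolute constant $C$ with the following property. Let $\mu$ be a probability measure on a closed set $V\subseteq\mathbb R^m$, and let $S\ge1$. Then some subset of $V$ with at most $CmS\log(2S)$ points meets every orthant $\{z\leqq b\}$ of measure at least $1/S$. For $m=3$, $CS$ points suffice.*

The first bound is the $\varepsilon$-net theorem for VC dimension $m$. The second is the bound for half-spaces in [12], combined with [15, Lemma 2.3]. To pass from finite point sets to measures, take a sample whose distribution function is uniformly within $1/(2S)$ of that of $\mu$, and separate repeated points by a small perturbation.

**Proposition 2** [15, Theorem 1]. *There is an absolute constant $c>0$ such that, for every sufficiently small $\delta>0$, some finite family $\mathcal G$ of closed axis-parallel rectangles in the plane has the following property. Every subfamily covering all points that lie in at least $\delta|\mathcal G|$ rectangles has at least $c\,\delta^{-1}\log\delta^{-1}$ members.*

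## 3 Reference-point-based branch and bound algorithm

### 3.1 The discarding test

The coordinates are bisected in cyclic order. A box of depth $k$ has volume $2^{-k}$ and a diameter $\omega_k$ with $2^{-k/n}\le\omega_k\le2\sqrt n\,2^{-k/n}$. For such a box $B$, with midpoint $c(B)$, the lower bound is
$$l(B)=F(c(B))-\tfrac12\omega_kL.$$
Put $\Lambda=\max_iL_i/d_i$. For $x,x'\in B$,
$$F(c(B))-\tfrac12\Lambda\omega_kd\leqq l(B)\leqq F(x)\leqq F(x')+\Lambda\|x-x'\|d.\tag{3.1}$$
Following [18, Algorithm 1], we say that an objective vector $u$ *rejects* $B$ if

a) $s(u,r)<s(l(B),r)-\sigma$, or

b) $u\le l(B)$.

### 3.2 The complete algorithm

We study the deterministic core of the method in [18]. We omit its evolutionary phase and its adaptive normalization, and we keep all upper bounds found.

> **Algorithm 1.** Set $\mathcal B_0(r,\sigma)=\{\Omega\}$ and store $F(c(\Omega))$. For $k=1,2,\dots$:
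> 1. Bisect all boxes of $\mathcal B_{k-1}(r,\sigma)$.
> 2. Evaluate and store $F$ at the new midpoints.
> 3. Let $\mathcal B_k(r,\sigma)$ consist of the new boxes that no stored vector rejects.

Write
$$N_k(r,\sigma)=|\mathcal B_k(r,\sigma)|,\qquad T_k(r,\sigma)=\sum_{j=0}^kN_j(r,\sigma).$$
By the end of iteration $k+1$ the algorithm has made $1+2T_k(r,\sigma)$ evaluations. The *preference-free* algorithm uses only b). It is the case $\sigma=\infty$, with $R(r,\infty)=U$, and we write $\mathcal B_k,N_k,T_k$ for it. The *speed-up* is $T_k/T_k(r,\sigma)$.

The run with a reference point knows fewer upper bounds than the preference-free run. The next lemma shows that it loses nothing by this.

**Lemma 2.** *Let $0\le\sigma\le\infty$.*

1) *If $F(x)\in P\cap R(r,\sigma)$, then every box of depth $k$ containing $x$ belongs to $\mathcal B_k(r,\sigma)$. If each $f_i$ has a Lipschitz constant smaller than $L_i$, the same holds for $F(x)\in\partial U\cap R(r,\sigma)$.*

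2) *If $B\in\mathcal B_k(r,\sigma)$, then*
$$B\in\mathcal B_k,\qquad F(c(B))\in R(r,\sigma+\Lambda\omega_k),\qquad \tau(F(c(B)))\ge-\Lambda\omega_k.$$

*Proof.* 1) Let $B\ni x$ and $u\in F(\Omega)$. Condition a) fails because $s(l(B),r)\le v(r)+\sigma\le s(u,r)+\sigma$. Condition b) would give $u\le F(x)$ in the first case and $u<F(x)$ in the second, which is impossible. So no box containing $x$ is rejected.

2) We claim that $u'=F(c(B'))$ does not reject $B$ for any box $B'$ of depth at most $k$ in the full bisection tree. This is clear if $B'$ was generated. Otherwise an ancestor $B''$ of $B'$ was rejected by a stored vector $u$, and $l(B'')\leqq u'$. Suppose that $u'$ rejects $B$. If both rejections use b), then $u\le l(B)$. If not, one of the steps in
$$s(u,r)\le s(l(B''),r)\le s(u',r)\le s(l(B),r)$$
exceeds $\sigma$. In either case $u$ rejects $B$, a contradiction.

The claim, applied to $B$ and its ancestors, gives $B\in\mathcal B_k$.

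For $x\in\Omega$, let $B'$ be a box of depth $k$ containing $x$, so that $u'\leqq F(x)+\frac12\Lambda\omega_kd$. Choosing $x$ with $s(F(x),r)=v(r)$, we obtain from (3.1) and the claim
$$s(F(c(B)),r)\le s(u',r)+\sigma+\tfrac12\Lambda\omega_k\le v(r)+\sigma+\Lambda\omega_k.$$
Finally, if $\tau(F(c(B)))<-\Lambda\omega_k$, we can choose $x$ with $F(x)<F(c(B))-\Lambda\omega_kd$. Then $u'<l(B)$, contrary to the claim. ∎

In particular, $1\le N_k(r,\sigma)\le N_k$. Our lower bounds apply to the following larger class of methods.

**Definition 2.** Fix $L,r,\sigma$ and $\varepsilon>0$. A deterministic method that accesses $F$ through finitely many adaptive evaluations is *$\varepsilon$-correct* if, for every problem with constants $L$ and every $z$ in its region of interest, it evaluates a point $x$ with $F(x)\leqq z+\varepsilon d$.

By Lemma 2, Algorithm 1 is $\varepsilon$-correct when stopped at the first $k$ with $\Lambda\omega_k\le2\varepsilon$. For $\varepsilon\le\Lambda$ it then makes at most $4(\sqrt n\,\Lambda/\varepsilon)^n$ evaluations, even if $\sigma=\infty$.

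## 4 Complexity results

First, we show that the expensive reference points always have a short menu. Put
$$h_2(S)=\lfloor S\rfloor,\qquad h_3(S)=CS,\qquad h_m(S)=CmS\log(2S)\quad(m\ge4).$$

**Lemma 3.** *Let $\mu$ be a probability measure on $U$ and let $S\ge1$. If $\mu(R(r,\sigma))\ge1/S$ for all $r\in E$, then $K(E,\sigma)\le h_m(S)$.*

*Proof.* For $m\ge3$, apply Proposition 1 to the image of $\mu$ under $A$ and use (2.1).

For $m=2$, order the set $M$ of minimal points of $AY$ by the first coordinate. The second coordinate decreases along $M$, and every point of $AU$ lies above a point of $M$. Hence each $M\cap AR(r,\sigma)$ is a nonempty interval of $M$, and two of the sets $R(r,\sigma)$ are disjoint whenever their intervals are. So at most $\lfloor S\rfloor$ of the intervals with $r\in E$ are pairwise disjoint.

For finitely many intervals, the least number of points meeting all of them equals the largest number of pairwise disjoint ones. Thus every finite subset of $E$ has a menu of at most $\lfloor S\rfloor$ points in $Y$. Compactness of $Y^{\lfloor S\rfloor}$ gives one for $E$. ∎

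**Theorem 1.** *For every problem, every $\sigma\ge0$, every $k$ and every $S\ge1$, there is a set $M\subseteq P$ of at most $h_m(S)$ points such that each $r\in\mathbb R^m$ satisfies*
$$N_k(r,\sigma)<N_k/S\qquad\text{or}\qquad M\cap R(r,\sigma+\Lambda\omega_k)\ne\emptyset.$$

*Proof.* Let $\mu$ put mass $1/N_k$ at $F(c(B))$ for each $B\in\mathcal B_k$. Lemma 2 gives $\mu(R(r,\sigma+\Lambda\omega_k))\ge N_k(r,\sigma)/N_k$. Now apply Lemma 3. ∎

Next we construct problems in which the work is distributed over the front in a prescribed way. The prescribed measure may be singular, so the following lemma makes no assumption on it.

**Lemma 4.** *Let $1\le q<n$, and let $\mu_0$ be a probability measure on a closed cube $Q\subset\mathbb R^q$. There are a compact set $Z\subset\Omega$ of volume $2^{-n-1}$ and a Lipschitz map $G:\Omega\to\mathbb R^q$ such that $G(Z)=Q$ and $G$ maps the normalized Lebesgue measure on $Z$ to $\mu_0$.*

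*Proof.* Put $\theta=\sqrt{n/q}>1$. We compose three Hölder maps.

*The first map.* Construct a Cantor set $X\subset[0,1]$ as follows. At stage $j\ge1$, remove an open interval of length $a2^{-j\theta}$ from the middle of each of the $2^{j-1}$ current intervals. Choose $a>0$ so that the total length removed is $1/2$. Each point of $X$ has a binary address, whose digits are independent and fair under the normalized Lebesgue measure.

For $x\in X^n$, interleave the $n$ addresses and read the result as a binary number $H(x)\in[0,1]$. The map $H$ is onto and sends the normalized Lebesgue measure to Lebesgue measure. If the addresses of $x$ and $x'$ first differ at stage $j$, then
$$\|x-x'\|\ge a2^{-j\theta},\qquad |H(x)-H(x')|\le2^{-n(j-1)}.$$
So $H$ is Hölder on $X^n$ with exponent $n/\theta$.

*The third map.* There is a surjective curve $\gamma:[0,1]\to Q$ that is Hölder with exponent $1/q$ [13]. Let $\nu$ be the image of $\mu_0$ under the Borel map $z\mapsto\min\gamma^{-1}(z)$. Then $\gamma$ maps $\nu$ to $\mu_0$.

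*The middle map.* Let $\lambda$ be the probability measure proportional to
$$\sum_{j\ge0}2^{-j\theta}\sum_{i=0}^{2^j}\delta_{i2^{-j}},$$
where $\delta_t$ is the unit mass at $t$. An open interval of length $\ell$ in $[0,1]$ has $\lambda$-measure at least $a'\ell^\theta$, for a constant $a'>0$. Let $\tilde\nu=(\nu+\lambda)/2$ and
$$\psi(u)=\min\{t\in[0,1]:\tilde\nu([0,t])\ge u\},\qquad 0\le u\le1.$$
This function maps Lebesgue measure to $\tilde\nu$. For $u<u'$, the open interval between $\psi(u)$ and $\psi(u')$ has $\tilde\nu$-measure at most $u'-u$. Hence $\psi$ is Hölder with exponent $1/\theta$. It is onto, since $\psi(0)=0$ and $\psi(1)=1$.

For each dyadic $t\in[0,1]$, the fibre $\psi^{-1}(t)$ is a closed interval of length at least $\lambda(\{t\})/2$. Remove from it an open interval of exactly that length, and let $J$ be what remains of $[0,1]$. Then $J$ is compact and $\psi(J)=[0,1]$. Moreover, $\psi$ maps Lebesgue measure on $J$ to $\tilde\nu-\lambda/2=\nu/2$.

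Now $Z=H^{-1}(J)$ is compact and has volume $2^{-n-1}$. On $Z$, the map $\gamma\circ\psi\circ H$ has the required image and image measure. Its Hölder exponent is $n/(\theta^2q)=1$. Extending each component to a Lipschitz function on $\Omega$ gives $G$. ∎

**Theorem 2.** *Let $n\ge m$, let $U$ be an upper image, and let $\mu$ be a probability measure with compact support in $\partial U$. There is a problem with upper image $U$ and $N_k\sim2^{k-n-1}$ such that the following holds for all $r$ and $\sigma\ge0$.*

1) *The ratio $T_k(r,\sigma)/T_k$ tends to $\mu(R(r,\sigma))$. It is at least $(1-o(1))\mu(R(r,\sigma))$, where $o(1)$ does not depend on $r$ or $\sigma$.*

2) *Every $\varepsilon$-correct method makes at least*
$$\frac12\Big(\frac{\Lambda}{16\varepsilon}\Big)^n\mu(R(r,\sigma+\varepsilon))$$
*evaluations on this problem.*

*Proof.* Identify $\mathbb R^{m-1}$ with the hyperplane $z_m=0$. The map $\pi$ sends it homeomorphically onto $\partial U$, with inverse $z\mapsto z-(z_m/d_m)d$. Choose a cube $Q$ such that $\pi(Q)$ contains $P$ and the support of $\mu$. Apply Lemma 4 to the measure on $Q$ corresponding to $\mu$, and put
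$$F(x)=\pi(G(x))+\operatorname{dist}(x,Z)\,d.$$
Then $\tau(F(x))=-\operatorname{dist}(x,Z)$. Since $P\subseteq F(Z)\subseteq F(\Omega)\subseteq U$, the upper image is $U$. Take $L=\Lambda d$, with $\Lambda$ so large that each $f_i$ is Lipschitz with constant $L_i/2$.

1) Let $W=Z\cap F^{-1}(R(r,\sigma))$, so that $\operatorname{vol}W=\mu(R(r,\sigma))\operatorname{vol}Z$. By Lemma 2 and (3.1), the union of the boxes in $\mathcal B_k(r,\sigma)$ contains $W$ and lies in
$$\{x\in\Omega:\operatorname{dist}(x,Z)\le(\Lambda+1)\omega_k,\ F(x)\in R(r,\sigma+2\Lambda\omega_k)\}.$$
These sets decrease to $W$. Hence $2^{-k}N_k(r,\sigma)$ is at least $\operatorname{vol}W$ and tends to it. The same is then true of $T_k(r,\sigma)/(2^{k+1}-1)$. For $\sigma=\infty$ we have $W=Z$. This proves 1) and the claim about $N_k$.

2) We use the standard perturbation argument, as in [1]. Suppose that $x_0\in Z$ has $F(x_0)\in R(r,\sigma+\varepsilon)$ and is at distance at least $4\varepsilon/\Lambda$ from all evaluated points. The map
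$$F'(x)=F(x)-\max\{0,\,2\varepsilon-\tfrac12\Lambda\|x-x_0\|\}\,d$$
has constants $L$ and produces the same run. Let $v'$ be its optimal value for $r$.

If $v'<v(r)-\varepsilon$, apply Definition 2 to a Pareto point of $F'$ attaining $v'$. This gives an evaluated point with $s(F(x),r)\le v'+\varepsilon<v(r)$, which is impossible.

Otherwise $s(F'(x_0),r)\le v(r)+\sigma-\varepsilon\le v'+\sigma$. So a Pareto point of $F'$ below $F'(x_0)$ lies in the region of interest of $F'$. Definition 2 gives an evaluated point with $F(x)\leqq F(x_0)-\varepsilon d$, contradicting $F(x_0)\in\partial U$.

Thus the cubes of side $8\varepsilon/\Lambda$ centred at the evaluated points cover a set of volume $2^{-n-1}\mu(R(r,\sigma+\varepsilon))$. ∎

We can now answer the question for a region of interest of fixed width.

**Theorem 3.** *Let $U$ be an upper image, let $E\subseteq\mathbb R^m$ be nonempty, and let $\sigma>0$. Every problem with upper image $U$ satisfies*
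$$\liminf_{k\to\infty}\ \sup_{r\in E}\frac{T_k}{T_k(r,\sigma)}\ \ge\ \kappa(E,\sigma).$$
*For every $n\ge m$ there is such a problem for which the limit exists and equals $\kappa(E,\sigma)$. On that problem, for every $r\in E$, every $\varepsilon$-correct method needs at least $(\Lambda/(16\varepsilon))^n/(2\kappa(E,\sigma))$ evaluations.*

*Proof.* Let $\mu_k$ put mass $1/T_k$ at $F(c(B))$ for each $B\in\mathcal B_0\cup\dots\cup\mathcal B_k$. Pass to a subsequence that realizes the lower limit and along which $\mu_k$ converges weakly to a probability measure $\mu$ on $F(\Omega)$.

Let $\eta>0$. Only finitely many boxes have a depth $j$ with $\Lambda\omega_j>\eta$, and $T_k\to\infty$. Lemma 2 therefore gives
$$T_k(r,\sigma)/T_k\le\mu_k(R(r,\sigma+\eta))+o(1).$$
Since $R(r,\sigma+\eta)$ is closed, the upper limit of the left side along the subsequence is at most $\mu(R(r,\sigma+\eta))$. Letting $\eta\downarrow0$, it is at most $\mu(R(r,\sigma))$. By (2.3), the infimum of these numbers over $r\in E$ is at most $1/\kappa(E,\sigma)$. This proves the inequality.

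For the remaining claims, apply Theorem 2 to the measure of Lemma 1. ∎

Compare the last bound with the count following Definition 2. On the extremal problem, no method gains more than $8(16\sqrt n)^n\kappa(E,\sigma)$ over the preference-free algorithm when $\varepsilon\le\Lambda$.

In the following we compare $\kappa$ with $K$, the number of alternatives that an a posteriori method has to show the decision maker.

**Theorem 4.** *Let $\sigma>0$, $K=K(E,\sigma)$ and $\kappa=\kappa(E,\sigma)$. Then $\kappa\le K\le h_m(\kappa)$. In particular, $\kappa=K$ for $m=2$, and $\kappa\ge K/C$ for $m=3$. For every $m\ge4$ and $E=\mathbb R^m$, there are finite fronts with arbitrarily large $K$ and*
$$K\ge c'm\,\kappa\log(2\kappa),$$
*where $c'>0$ is an absolute constant.*

*Proof.* The upper bound follows from Lemmas 1 and 3. For the examples we use the lifting of rectangles from [15] and, as in [10], independent blocks of coordinates.

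Take $\delta$ and $\mathcal G$ from Proposition 2. Among the points lying in at least $\delta|\mathcal G|$ rectangles, choose one for each pattern of containment, and call the resulting set $D$. Add a point $*$ lying in no rectangle. Without changing any containment, we may enlarge the rectangles slightly and perturb the points of $D\cup\{*\}$ so that their abscissae are distinct. Translate and rescale the axes so that these abscissae differ by more than $\sigma$, and all ordinates of the points and rectangles lie in $[0,\sigma/2]$.

For $\Gamma=[x_1,x_2]\times[y_1,y_2]\in\mathcal G$ and $\zeta=(x,y)\in D\cup\{*\}$, put
$$a(\Gamma)=(x_1,-x_2,y_1,-y_2),\qquad b(\zeta)=(x,-x,y,-y).$$
Let $\underline a$ be the componentwise minimum of all these vectors. With $p=\lfloor m/4\rfloor$, divide the first $4p$ coordinates of $\mathbb R^m$ into $p$ blocks of four. Define the following vectors, padded with zeros.

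- The vector $a^{j,\Gamma}$ has $a(\Gamma)$ in block $j$ and $\underline a$ in the other blocks.
- The vector $b^\xi$ has blocks $b(\xi_1),\dots,b(\xi_p)$. Here $\xi$ ranges over the tuples in $(D\cup\{*\})^p$ with at least $p/2$ entries in $D$.

Then $a^{j,\Gamma}\leqq b^\xi$ if and only if $\xi_j\in\Gamma$. All these vectors have their fourth coordinate in $[-\sigma/2,0]$. Let $o$ have fourth coordinate $\sigma/2$, and other coordinates so small that $o\leqq a^{j,\Gamma}+\sigma e$ for all $j,\Gamma$. Define $Y$ by
$$AY=\{o\}\cup\{a^{j,\Gamma}\}\cup\{b^\xi-\sigma e\}.$$

Put mass $1/2$ at $o$ and mass $1/(2p|\mathcal G|)$ at each $a^{j,\Gamma}$. For every $y\in AY$, the orthant below $y+\sigma e$ has mass at least $\delta/4$. By (2.2), $\kappa\le4/\delta$.

Now take a smallest menu in $Y$. The reference point $r=A^{-1}(b^\xi-\sigma e)$ has $v(r)\le0$. By (2.1), the image of the menu under $A$ contains a point below $b^\xi$. That point is not $o$, because of the fourth coordinate. If it is $b^{\xi'}-\sigma e$, then the abscissae of $\xi'_j$ and $\xi_j$ differ by at most $\sigma$ for all $j$, so $\xi'=\xi$. Such a point serves only one tuple and can be replaced by some $a^{j,\Gamma}\leqq b^\xi$.

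We obtain at most $K$ pairs $(j,\Gamma)$ such that every tuple $\xi$ has $\xi_j\in\Gamma$ for one of them. Suppose that in at least $p/2$ blocks the selected rectangles miss a point of $D$. These points, with $*$ in the other blocks, form a tuple that is not served. Hence $D$ is covered in more than $p/2$ blocks, and Proposition 2 gives
$$K\ge\tfrac12pc\,\delta^{-1}\log\delta^{-1}.$$
Since $p\ge m/7$ and $\kappa\le4/\delta$, the claim follows by taking $\delta$ small. ∎

Finally, let $\sigma=0$, so that only the most preferred solutions are sought. The saving is then measured by the exponents
$$\beta=\limsup_{k\to\infty}\frac{\log N_k}{\log(1/\omega_k)},\qquad \beta(r)=\limsup_{k\to\infty}\frac{\log N_k(r,0)}{\log(1/\omega_k)}.$$
They satisfy $0\le\beta(r)\le\beta\le n$.

**Definition 3.** The *menu dimension* $\dim_UE$ is the infimum of all $\alpha>0$ with the following property. There are sequences $z_i\in P$ and $t_i>0$ with $\sum_it_i^\alpha<\infty$ such that each $r\in E$ satisfies $z_i\in R(r,t_i)$ for infinitely many $i$.

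**Theorem 5.** *Let $U$ be an upper image and let $E\subseteq\mathbb R^m$ be nonempty. Every problem with upper image $U$ satisfies*
$$\inf_{r\in E}\beta(r)\le\beta-\dim_UE.$$
*For every $n\ge m$ there is such a problem for which $\beta=n$ and equality holds. On that problem, for every $r\in E$ and $\sigma=0$, the least number $N^*(\varepsilon)$ of evaluations made by an $\varepsilon$-correct method satisfies*
$$\limsup_{\varepsilon\to0}\frac{\log N^*(\varepsilon)}{\log(1/\varepsilon)}\ge n-\dim_UE.$$

*Proof.* Take $\beta_0<\inf_{r\in E}\beta(r)$ and $\beta_1>\beta$, and put $\alpha=\beta_1-\beta_0>0$. For large $k$, let $M_k$ be the set given by Theorem 1 for $\sigma=0$ and $S=\omega_k^{-\alpha}$. Each $r\in E$ satisfies
$$N_k(r,0)\ge\omega_k^{-\beta_0}\ge\omega_k^\alpha N_k$$
for infinitely many $k$. For these $k$, the set $M_k$ meets $R(r,\Lambda\omega_k)$. Since $\omega_k$ decays geometrically,
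$$\sum_k|M_k|(\Lambda\omega_k)^{\alpha'}<\infty\qquad\text{for every }\alpha'>\alpha.$$
Thus $\dim_UE\le\beta_1-\beta_0$, which proves the inequality. As every $U$ is realized by Theorem 2, this also shows that $\dim_UE$ is always finite.

For the converse, put $\alpha_j=\dim_UE+1/j$, and choose sequences $(z_{ij},t_{ij})_i$ as in Definition 3 for the exponent $\alpha_j$. Choose $c_j>0$ so that
$$\mu=\sum_jc_j\sum_it_{ij}^{\alpha_j}\,\delta_{z_{ij}}$$
is a probability measure. Its support lies in the closure of $P$, a compact subset of $\partial U$. Take the problem given by Theorem 2, which has $\beta=n$.

For every $r\in E$ and every $j$, there are arbitrarily small $\varepsilon=t_{ij}$ with $\mu(R(r,\varepsilon))\ge c_j\varepsilon^{\alpha_j}$. Part 2) of Theorem 2 now gives the bound on $N^*$. Algorithm 1 is $\varepsilon$-correct with $O(\varepsilon^{-\beta'})$ evaluations for each $\beta'>\beta(r)$. Hence $\beta(r)\ge n-\dim_UE$ for all $r\in E$. ∎

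In particular, on every problem the reference points that lower the exponent by at most $\alpha$ form a set of menu dimension at most $\alpha$.

To evaluate this dimension, let $P_0$ be the set of those $y\in P$ for which some $c_y>0$ satisfies
$$s(z,y)\ge c_y\|z-y\|\qquad\text{for all }z\in P.$$
For $\rho=0$, this says that the trade-offs at $y$ are bounded, as in Geoffrion's proper efficiency. We write $\dim_H$ for the Hausdorff dimension.

**Proposition 3.** *We have $\dim_HP_0\le\dim_UP_0\le\dim_U\mathbb R^m\le\dim_HP$.*

*Proof.* The Hausdorff dimension of a set is the infimum of the $\alpha>0$ for which balls with radii $t_i$, where $\sum t_i^\alpha<\infty$, cover each of its points infinitely often. The centres may be taken in the set.

If $y\in P$ attains $v(r)$ and $z_i\in P$ satisfies $\|z_i-y\|\le t_i$, then $z_i\in R(r,\|A\|t_i)$. This gives the last inequality, and the middle one is clear.

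If $y\in P_0$, then $v(y)=0$. For fixed $\eta\in(0,1)$ and large $i$, the relation $z_i\in R(y,t_i)$ therefore implies $\|z_i-y\|\le t_i/c_y\le t_i^{1-\eta}$. Hence $(1-\eta)\dim_HP_0\le\dim_UP_0$, and we let $\eta\to0$. ∎

## 5 Examples

The values below are derived from the fronts and are not measured running times. We take $\rho=0$ and $E=\mathbb R^m$ throughout.

### 5.1 The front of test problem ZDT2

Let $P=\{(t,1-t^2):0\le t\le1\}$ and $w=(\frac12,\frac12)$. The point of $P$ with abscissa $x$ serves exactly those with $x-\sigma/2\le t\le\sqrt{x^2+\sigma/2}$. Greedy covering from the left shows that $K$ is the first index $j$ with $t_j\ge1$ in the recursion
$$t_0=0,\qquad t_{j+1}=\sqrt{(t_j+\sigma/2)^2+\sigma/2}.$$
For $\sigma=0.05$, one of the values used in [18], we find $t_{18}\approx0.985$ and $K=19$. By Theorems 3 and 4, the guaranteed speed-up for this front is exactly $19$, in every dimension $n\ge2$.

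### 5.2 The front of test problem DTLZ2

Here $P$ is the nonnegative part of the unit sphere. For $y,z\in P$, the identity $\sum_i(z_i-y_i)(z_i+y_i)=0$ gives
$$y_i(y_i-z_i)\le2m\max_j(z_j-y_j).$$
So every $y>0$ in $P$ belongs to $P_0$, and Proposition 3 yields $\dim_U\mathbb R^m=m-1$. For $n\ge m$, the best reference points lower the worst-case exponent from $n$ to exactly $n-m+1$. With seven objectives and seven variables, as in [18], it falls from $7$ to $1$.

### 5.3 A three-objective front

Let $w=e$, $\sigma=1$ and $P=\{(0,1,2),(1,2,0),(2,0,1)\}$. Each point serves itself and exactly one other, in cyclic order. Hence $K=2$ and $\kappa=3/2$, so the equality in Theorem 4 is special to two objectives.

### 5.4 A connected front of menu dimension zero

Let $m=2$ and $w=e$. We build a strictly decreasing chain of points, starting with $(0,1)$ and $(1,0)$. Consecutive points span a rectangle. At stage $j$, first insert the midpoint between each two consecutive points. Then insert into each resulting rectangle an interior point within $t_j=2^{-j^2}$ of its lower left corner.

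The closure $P$ of all these points is the graph of a continuous strictly decreasing function. The points inserted last at stage $j$ form a $t_j$-menu with at most $4^j$ elements. Since $\sum_j4^jt_j^\alpha<\infty$ for all $\alpha>0$, we have $\dim_U\mathbb R^2=0$, although $\dim_HP=1$. By Theorem 5, for each $n\ge2$ some problem with this front has exponent $n$ for every reference point and every correct method.

## 6 Conclusion

We have determined what a reference point is guaranteed to save in Lipschitz branch and bound on a box. For a region of interest of fixed width, the speed-up is the fractional size of a smallest menu. For the most preferred solution, the exponent drops by the menu dimension. Both quantities are determined by the front and the scalarizing function, and both are attained for every front when $n\ge m$.

These guarantees concern the best reference point in a prescribed set, which in Theorem 3 may depend on the iteration. A particular reference point may save nothing, but Theorem 1 shows that all such points share a short menu. Our extremal problems are in general nonsmooth. We have not determined the guaranteed savings for $n<m$ or for smooth objectives.
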